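# Gaussian Process Planning One Path at a Time: A Short Proof of ε-Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling, Low, and Jaillet (2016) proved that their nonmyopic adaptive *ε-optimal Gaussian process planning* (ε-GPP) policy loses at most ε relative to the Bayes-optimal policy. This paper gives a short, self-contained proof for the same policy, reward functions, and sampling parameters. It rests on one deterministic estimate: along a fixed path, the total reward is Lipschitz continuous in each standardized measurement. The planner only takes maxima and averages of such totals, so its rounding errors can be added up one stage at a time. The optimal value function is never analyzed, and the loss bound improves from $\epsilon$ to $2\epsilon/(H+1)$ for a horizon of $H$ stages.

## 1 Introduction

An agent that plans under a *Gaussian process* (GP) belief faces a continuum of possible measurements, while its search tree can hold only finitely many. How much reward does it lose by acting on that tree? Three lines of work bear on this question.

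**Gaussian process planning (GPP).** The main theorem of Ling, Low, and Jaillet (2016, Theorem 3) states that a specific deterministic sampling rule keeps the loss below a prescribed $\epsilon$. Its proof uses three backward inductions. The first shows that the optimal value function is Lipschitz continuous in the vector of past measurements. The second compares this function with the planner's value function, and the third bounds the loss of the executed policy. The extension to macro-actions by Kharkovskii, Ling, and Low (2020) also relies on Lipschitz continuity of the optimal value function.

**Planning with approximate models.** The loss of a greedy policy can be bounded by a Bellman residual (Williams and Baird 1994). Model error can be bounded through the regularity of a value function (Müller 1997; Zhou, Song, and Yüksel 2024), which is usually established recursively (Hinderer 2005). Subramanian et al. (2022) and Bozkurt et al. (2024) use the value function of the *approximate* model for this purpose, and the latter show that doing so saves a factor of the effective horizon. We borrow that idea. In multistage stochastic programming, Pflug and Pichler (2012) compare optimal values using a Lipschitz constant of the total cost.

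**Standardized measurements.** Writing a future measurement as its posterior mean plus a multiple of a standard normal variable is common in Bayesian optimization (Frazier, Powell, and Dayanik 2009; Jiang et al. 2020). Exchanging independent variables one at a time goes back to Lindeberg (1922).

This paper shows that, in standardized coordinates, the guarantee reduces to an estimate for a single fixed path, involving no policy, value function, or integral (Section 2). In these coordinates, the branches and weights of the search tree do not depend on past measurements. The estimate therefore passes unchanged from the leaves to the root, and a telescoping sum gives the theorem (Section 3). Section 4 compares the proofs and records two by-products. Appendices A–C contain the whole proof and assume none of the results cited above.

## 2 Gaussian Process Planning (GPP)

**Notations and Preliminaries.** The setting is that of Ling, Low, and Jaillet (2016). A robot starts at $s_0$ with prior data $d_0=\langle\mathbf s_0,\mathbf z_0\rangle$. At stage $t=1,\dots,H$, it moves to a location $s_t$ in a finite nonempty set $\mathcal A(s_{t-1})$ and takes a measurement $z_t$. Appending these to $\mathbf s_{t-1}$ and $\mathbf z_{t-1}$ gives $d_t=\langle\mathbf s_t,\mathbf z_t\rangle$. We call $\mathbf s_t$ a *path*. Throughout, $X$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $\|\cdot\|$ is the Euclidean norm.

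**Modeling the Field with a GP.** Let the field have prior mean $m$, prior covariance $\Sigma$, and noise variance $\nu^2$. Given $d_{t-1}$ and $s_t$, the next measurement has distribution $\mathcal N(\mu_t,\sigma_t^2)$, where

$$
\mu_t=m_{s_t}+\mathbf b_t(\mathbf z_{t-1}-m_{\mathbf s_{t-1}})^\top,\qquad
\sigma_t^2=\Sigma_{s_ts_t}+\nu^2-\mathbf b_t\Sigma_{\mathbf s_{t-1}s_t},
$$

and $\mathbf b_t\triangleq\Sigma_{s_t\mathbf s_{t-1}}(\Sigma_{\mathbf s_{t-1}\mathbf s_{t-1}}+\nu^2I)^{-1}$. The quantities $\mathbf b_t$, $\sigma_t$, and $\alpha_t\triangleq\|\mathbf b_t\|$ depend only on the path $\mathbf s_t$.

We describe the measurements by *standardized measurements* $x_1,\dots,x_H$ through

$$
z_t=\mu_t+\sigma_tx_t. \tag{1}
$$

Thus $\mathbf s_t$ and $x_{1:t}\triangleq(x_1,\dots,x_t)$ determine $d_t$.

**Problem Formulation.** A policy $\pi$ is a measurable rule $s_t=\pi(d_{t-1})\in\mathcal A(s_{t-1})$. Running it amounts to feeding independent standard normal variables $X_1,\dots,X_H$ into (1). Its value $V_0^\pi(d_0)$ is its expected total reward, and $V_0^*(d_0)\triangleq\sup_\pi V_0^\pi(d_0)$.

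**Lipschitz Continuous Reward Functions.** The reward at stage $t$ is $R_1(z_t)+R_2(z_t)+R_3(\mathbf s_t)$, where

- $R_1$ is $\ell_1$-Lipschitz;
- $g_\sigma(u)\triangleq\mathbb E[R_2(u+\sigma X)]$ is well defined and $\ell_2(\sigma)$-Lipschitz in $u$, although $R_2$ may be discontinuous;
- $R_3$ is any real function of the path.

The conditional mean of the $R_2$ term given $d_{t-1}$ and $s_t$ is $g_{\sigma_t}(\mu_t)$. Hence $V_0^\pi(d_0)$ is the expectation under $\pi$ of

$$
J(\mathbf s_H,x_{1:H})\triangleq\sum_{t=1}^H r_t,\qquad
r_t\triangleq R_1(z_t)+g_{\sigma_t}(\mu_t)+R_3(\mathbf s_t).
$$

The sampling rule of ε-GPP is specified through the following constants.

**Definition 1** (Ling, Low, and Jaillet 2016). Set $L_H(\mathbf s_H)\triangleq0$ and, for $t=H,\dots,1$,

$$
L_{t-1}(\mathbf s_{t-1})\triangleq\max_{s_t\in\mathcal A(s_{t-1})}\Big\{\alpha_t\big(\ell_1+\ell_2(\sigma_t)\big)+L_t(\mathbf s_t)\sqrt{1+\alpha_t^2}\Big\}.
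$$

We write $K_t\triangleq\sigma_t\big(\ell_1+L_t(\mathbf s_t)\big)$, which depends only on $\mathbf s_t$.

**Lemma 1.** *For every fixed path $\mathbf s_H$ and every $t$, the function $J(\mathbf s_H,x_{1:H})$ is $K_t$-Lipschitz in the coordinate $x_t$.*

Appendix A proves this by following one perturbation forward along the path.

## 3 ε-Optimal GPP (ε-GPP)

The deterministic sampling of ε-GPP is a rounding of $X$. For a width $\tau>0$ and a sampling size $n>2$, cut $[-\tau,\tau]$ into $n-2$ equal cells. Let $q$ send each cell to its midpoint and each of the two tails to the nearer of $\pm\tau$. For $\tau=0$, let $q\equiv0$. The values of $\mu_t+\sigma_tq(X)$ and their probabilities are exactly the sample measurements and weights of Ling, Low, and Jaillet (2016).

The parameters $\tau_t,n_t$ at stage $t$, and hence the rounding map $q_t$, are functions of the path $\mathbf s_t$. The planner sets $V_H^\epsilon\triangleq0$ and solves

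$$
V_{t-1}^\epsilon(d_{t-1})\triangleq\max_{s_t\in\mathcal A(s_{t-1})}\mathbb E\big[r_t+V_t^\epsilon(d_t)\big],
\qquad\text{with } x_t=q_t(X). \tag{2}
$$

The *ε-GPP policy* $\pi^\epsilon$ chooses a maximizer in (2) at the actual, unrounded data $d_{t-1}$. Ties may be broken by any measurable rule.

**Performance Guarantee.** By Lemma 1, rounding the $t$-th standardized measurement changes the total reward of a fixed path by at most $K_t\,\mathbb E|X-q_t(X)|$ on average. The next result says that these errors simply add, even when the path is chosen adaptively.

**Theorem 1.** *Suppose that, for $t=1,\dots,H$ and every path $\mathbf s_t$,*

$$
K_t\,\mathbb E|X-q_t(X)|\le\lambda. \tag{3}
$$

*Then*

$$
V_0^\epsilon(d_0)-H\lambda\ \le\ V_0^{\pi^\epsilon}(d_0)\ \le\ V_0^*(d_0)\ \le\ V_0^\epsilon(d_0)+H\lambda .
$$

Appendix B derives this from Lemma 1.

*Remark 1.* Theorem 2 of Ling, Low, and Jaillet (2016) assumes $K_t\Lambda(n_t,\tau_t)\le\lambda$, where $\Lambda(n,0)=\mathbb E|X|$ and, for $\tau>0$,

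$$
\Lambda(n,\tau)=\frac{\tau\,(1-2\Phi(-\tau))}{n-2}+2\varphi(\tau)-2\tau\Phi(-\tau).
$$

This is the Gaussian mean of the function equal to $\tau/(n-2)$ on $[-\tau,\tau]$ and to $|x|-\tau$ elsewhere. That function dominates $|x-q(x)|$, so their condition implies (3). Applying Theorem 1 with $d_t$ as the prior data then also gives their value bound $|V_t^\epsilon(d_t)-V_t^*(d_t)|\le\lambda(H-t)$.

*Remark 2.* Their main theorem uses the closed-form parameters of their Remark 2 and Appendix F. In terms of $\varphi$, these are given by

$$
4\varphi(\tau_t)K_t=\lambda,\qquad n_t=\Big\lceil2+\frac{\tau_t}{2\varphi(\tau_t)}\Big\rceil. \tag{4}
$$

They depend only on $\mathbf s_t$. If $\lambda\ge4\varphi(0)K_t$, the first equation has no positive root, and we take $\tau_t=0$ and $n_t=2$.

We can now state the main theorem with its improved bound.

**Theorem 2 (ε-Optimality).** *Let $\epsilon>0$ and $H\ge1$, and choose the sampling parameters by (4) with $\lambda=\epsilon/(H(H+1))$. Then*

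$$
V_0^*(d_0)-V_0^{\pi^\epsilon}(d_0)\ \le\ \frac{2\epsilon}{H+1}\ \le\ \epsilon .
$$

Appendix C proves this by checking that (4) implies (3).

## 4 Discussion

**Comparison with Earlier Proofs.** Two elementary estimates are shared with the original proof, because they produce the constants in the statement. They are the one-step norm bound behind Definition 1 and the split of the rounding error into cells and tails. The remaining steps change as follows.

| Ling, Low, and Jaillet (2016) | This paper |
|---|---|
| A reward lemma, then an induction with a change of variables in Gaussian integrals, to show that $V_t^*$ is Lipschitz in $\mathbf z_t$ | One scalar perturbation along one fixed path |
| An auxiliary function $U_t^*$ and an induction comparing $V_t^\epsilon$ with $V_t^*$ | One telescoping sum, for an arbitrary policy |
| A third induction comparing $V_t^{\pi^\epsilon}$ with $V_t^*$ | The same sum, for $\pi^\epsilon$ |

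A proof assembled from the general model-approximation results in Section 1 would need a recursive regularity estimate for a value function, followed by the approximation theorem itself. Here the only fact needed about the search tree is that maxima and averages preserve a common Lipschitz constant. The anytime variant of ε-GPP has a separate guarantee, which we do not treat.

The next two observations are not needed for Theorem 2.

**A Sampling Size Polynomial in the Horizon.** Definition 1 multiplies by $\sqrt{1+\alpha_t^2}$ at every stage, so $K_t$ and $n_t$ can be exponential in $H$. Appendices B and C, however, use $K_t$ only as a function of $\mathbf s_t$ for which Lemma 1 holds.

Let $\bar\sigma^2$ bound $\Sigma_{s_js_j}+\nu^2$, and let $\ell$ bound $\ell_1+\ell_2(\sigma_j)$, over all stages and paths. On a fixed path, (1) gives $z_j=c_j+\sum_{t\le j}C_{jt}x_t$ for some constants $c_j$ and $C_{jt}$. The sum $\sum_tC_{jt}^2$ is the variance of the $j$-th measurement given $d_0$, so $|C_{jt}|\le\bar\sigma$. Changing $x_t$ by $\delta$ therefore moves each $z_j$ and each $\mu_j$ by at most $\bar\sigma|\delta|$.

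Hence $K_t$ may be replaced by $\min\{K_t,H\ell\bar\sigma\}$. With $\lambda=\epsilon/(2H)$, rule (4) then gives an ε-optimal policy with

$$
n_t=O\big(1+\rho\sqrt{\log(2+\rho)}\big),\qquad\rho\triangleq H^2\ell\bar\sigma/\epsilon .
$$

**Sharpness of Theorem 1.** Suppose that measurements at distinct locations are independent with variance 1. Let each stage offer two new locations, with prior means $0$ and $B>0$. Take $R_1(z)=\operatorname{dist}(z,2B\mathbb Z)$ and $R_2=0$. Let $R_3$ be $0$ at the first location and $\delta-B$ at the second, where $\delta>0$. Then $K_t=1$, and $\tau_t=0$ satisfies (3) with $\lambda=\mathbb E|X|$.

The planner predicts rewards $0$ and $\delta$, so it always chooses the second location. Since $R_1(B+x)=B-R_1(x)$, the true expected rewards are $\mathbb ER_1(X)$ and $\delta-\mathbb ER_1(X)$. The loss tends to $2H\lambda$ as $B\to\infty$ and $\delta\to0$. Thus the loss bound $2H\lambda$ cannot be improved under (3).

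## 5 Conclusion

The ε-optimality of ε-GPP follows from the sensitivity of one path's total reward to one standardized measurement. The argument covers the full reward class and the original sampling parameters. It also lowers the loss bound from $H(H+1)\lambda$ to $2H\lambda$, which is sharp under (3).

## A Proof of Lemma 1

Change $x_t$ by $\delta$, keeping the path and all other coordinates fixed. Mark the new quantities with primes, and write $e_j\triangleq\|\mathbf z_j-\mathbf z_j'\|$ and $L_j\triangleq L_j(\mathbf s_j)$. The stages before $t$ are unchanged, and so is $\mu_t$. Hence $e_t=\sigma_t|\delta|$ and $|r_t-r_t'|\le\ell_1e_t$.

For $j>t$, equation (1) and the Cauchy–Schwarz inequality give

$$
|z_j-z_j'|=|\mu_j-\mu_j'|\le\alpha_je_{j-1},\qquad\text{so}\qquad e_j\le\sqrt{1+\alpha_j^2}\;e_{j-1}.
$$

By Definition 1, it follows that

$$
|r_j-r_j'|\le\alpha_j\big(\ell_1+\ell_2(\sigma_j)\big)e_{j-1}\le L_{j-1}e_{j-1}-L_je_j .
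$$

Summing over $j>t$ and adding stage $t$ yields $|J-J'|\le(\ell_1+L_t)e_t=K_t|\delta|$. $\square$

## B Proof of Theorem 1

Let $W_t(\mathbf s_t,x_{1:t})\triangleq r_1+\dots+r_t+V_t^\epsilon(d_t)$ be the planner's forecast of the total reward after $t$ stages. Then $W_0=V_0^\epsilon(d_0)$ and $W_H=J$. Adding $r_1+\dots+r_{t-1}$ to both sides of (2) gives

$$
W_{t-1}(\mathbf s_{t-1},x_{1:t-1})=\max_{s_t\in\mathcal A(s_{t-1})}\mathbb E\,W_t\big(\mathbf s_t,x_{1:t-1},q_t(X)\big), \tag{5}
$$

and $\pi^\epsilon$ attains the maximum.

Fix $\mathbf s_t$. By (5), $W_t$ is built from the functions $x_{1:t}\mapsto J(\mathbf s_H,x_{1:H})$ through finitely many maxima over later locations and averages over later rounded coordinates. Neither the available locations, nor the rounded values, nor their weights depend on $x_{1:t}$. Maxima and averages preserve a common Lipschitz constant, so Lemma 1 shows that $W_t$ is $K_i$-Lipschitz in $x_i$ for each $i\le t$. As there are finitely many paths, all expectations below are finite.

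Now run any policy $\pi$, and put

$$
M_t\triangleq W_t(\mathbf s_t,X_{1:t}),\qquad \widehat M_t\triangleq W_t\big(\mathbf s_t,X_{1:t-1},q_t(X_t)\big).
$$

Given $X_{1:t-1}$, the path $\mathbf s_t$ is fixed and $X_t$ is standard normal. The Lipschitz bound in $x_t$ and (3) therefore give $\mathbb E|M_t-\widehat M_t|\le\lambda$. Equation (5) gives $\mathbb E\widehat M_t\le\mathbb EM_{t-1}$, with equality for $\pi^\epsilon$. Thus

$$
\mathbb EM_t-\mathbb EM_{t-1}\le\lambda\ \text{ for every }\pi,\qquad
\mathbb EM_t-\mathbb EM_{t-1}\ge-\lambda\ \text{ for }\pi^\epsilon .
$$

Summed over $t=1,\dots,H$, these increments equal $V_0^\pi(d_0)-V_0^\epsilon(d_0)$. This difference is therefore at most $H\lambda$ for every $\pi$ and at least $-H\lambda$ for $\pi^\epsilon$. Taking the supremum over $\pi$ completes the proof. $\square$

## C Proof of Theorem 2

Suppose that $\tau_t>0$. On $[-\tau_t,\tau_t]$, the error $|x-q_t(x)|$ is at most $\tau_t/(n_t-2)\le2\varphi(\tau_t)$ by (4). Elsewhere it is at most $|x|$, and $\int_{|x|>\tau_t}|x|\varphi(x)\,dx=2\varphi(\tau_t)$. Hence

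$$
K_t\,\mathbb E|X-q_t(X)|\le4\varphi(\tau_t)K_t=\lambda .
$$

If $\tau_t=0$, the left side equals $2\varphi(0)K_t\le\lambda$. So (3) holds in both cases, and Theorem 1 gives

$$
V_0^*(d_0)-V_0^{\pi^\epsilon}(d_0)\le2H\lambda=\frac{2\epsilon}{H+1}\le\epsilon .\qquad\square
$$
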